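# A SHORT PROOF OF ZLOBEC'S MARGINAL VALUE FORMULA

Claude

*Autonomous unpublished manuscript*

**Summary.** Zlobec's marginal value formula on the region of stability $Z(\theta^*)$ is proved for continuous bi-convex models that have a unique saddle point at $\theta^*$ and are differentiable in the parameter there. The proof uses one separation, one compactness argument and convexity along segments. Multipliers of the perturbed programs do not appear in it.

## 1. INTRODUCTION

We are concerned with the *bi-convex model*

$$(\mathrm P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in P=\{1,\dots,m\}.$$

Each $f^i:R^n\times R^p\to R$ is continuous, convex in $x$ for fixed $\theta$, and convex in $\theta$ for fixed $x$. Following [13], write

$F(\theta)=\{x: f^k(x,\theta)\le0,\ k\in P\}$ for the *feasible set*;

$\tilde f(\theta)=\inf\{f^0(x,\theta):x\in F(\theta)\}$ for the *optimal value*;

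$P^=(\theta)$ for the set of $k\in P$ such that $f^k(\cdot,\theta)$ vanishes on $F(\theta)$, and $P^<(\theta)=P\setminus P^=(\theta)$;

$F^=(\theta)=\{x:f^k(x,\theta)=0,\ k\in P^=(\theta)\}$.

Fix a parameter $\theta^*$ and abbreviate

$$C=F^=(\theta^*),\qquad I=P^<(\theta^*),\qquad J=\{0\}\cup I .$$

Perturbations are taken from the *region of stability*

$$Z(\theta^*)=\{\theta: F^=(\theta)=C\ \text{ and }\ f^k(x,\theta)\le0\ \ \forall x\in C,\ k\in P^<(\theta)\setminus I\},$$

which contains $\theta^*$.

Correcting a claim in [11], Zlobec [13, Theorem 2.2] expressed the rate of change of $\tilde f$ along paths in $Z(\theta^*)$ as a derivative of a reduced Lagrangian, without Slater's condition. His proof draws on the stability of the region, on estimates from [11] and [12], and on continuity of the multipliers [10]. An error term is removed by a hypothesis on the slopes of the multipliers, called Property $Z(\theta^*)$. Tihonov regularization then leads from strictly convex to convex objectives. The formula was extended to other regions in [6].

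Under a constraint qualification such formulas are classical, and there are two standard proofs. The first compares saddle points at $\theta$ and at $\theta^*$ (see e.g. [4], [7], and also [5]). The comparison itself is brief. But one must know beforehand that the perturbed programs have solutions and multipliers, that both stay bounded and converge, and that the expansion in $\theta$ is uniform in $x$. The second proof linearizes the program in $x$, dualizes the linearization, and restores feasibility by a regularity theorem (see e.g. [2, Proposition 4.22 and Theorem 4.24]). It needs derivatives in $x$, which our model may lack.

The proof in the next section is closest in plan to the second one, but it replaces linearization by two segments. A segment in $x$ gives explicit feasible points and the upper estimate. A segment in $\theta$, divided in the same ratio, gives the lower estimate. No perturbed multipliers, uniform expansion, stability theorem or regularization are needed, and the existence of perturbed solutions comes out as a by-product. Our contribution is this argument; we claim no novelty for the formula.

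The only result we quote is the convex theorem of the alternative [3]:

*If finitely many real convex functions $g_i$ on a nonempty convex set $K$ are nowhere all negative, then $\sum\lambda_ig_i\ge0$ on $K$ for some $\lambda_i\ge0$, not all zero.*

(To obtain it, separate the origin from the open convex set of vectors $w$ that satisfy $w_i>g_i(y)$ for all $i$ at some $y\in K$.)

## 2. THE MARGINAL VALUE FORMULA

We first draw two consequences from the definitions. For $\theta\in Z(\theta^*)$,

$$F(\theta)=\{x\in C: f^k(x,\theta)\le0,\ k\in I\}. \tag{2.1}$$

Indeed, $F(\theta)\subset F^=(\theta)=C$. A constraint with $k\notin I$ holds on all of $C$, since either $k\in P^=(\theta)$ or $k\in P^<(\theta)\setminus I$.

The second consequence is standard (cf. [1]). If $F(\theta^*)\ne\emptyset$, then

$$C\text{ is closed and convex, and some }\hat x\in C\text{ has } f^k(\hat x,\theta^*)<0\text{ for all } k\in I. \tag{2.2}$$

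To see this, choose for each $k\in I$ a feasible point at which the $k$-th constraint is strict, and let $\hat x$ be their average (any feasible point if $I=\emptyset$). Suppose that $f^k(x,\theta^*)\le0$ for all $k\in P\setminus I$. Then $(1-r)\hat x+rx$ is feasible for small $r>0$, so for these $k$ we have $0=f^k((1-r)\hat x+rx,\theta^*)\le rf^k(x,\theta^*)\le 0$. Hence $C=\{x:f^k(x,\theta^*)\le0,\ k\in P\setminus I\}$, which is closed and convex.

The *reduced Lagrangian*, denoted $L^<_*$ in [13], is

$$L(x,u;\theta)=f^0(x,\theta)+\sum_{k\in I}u_kf^k(x,\theta).$$

A pair $x^*\in C$, $u^*\ge0$ is a *saddle point at* $\theta^*$ if

$$L(x^*,u;\theta^*)\le L(x^*,u^*;\theta^*)\le L(x,u^*;\theta^*)\qquad\forall x\in C,\ u\ge0. \tag{2.3}$$

2.1. **Theorem.** *Let the bi-convex model $(\mathrm P,\theta)$ have exactly one saddle point $(x^*,u^*)$ at $\theta^*$, and let $f^i(x^*,\cdot)$, $i\in J$, be differentiable at $\theta^*$. Let $\theta_j\in Z(\theta^*)\setminus\{\theta^*\}$ satisfy*

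$$t_j=\|\theta_j-\theta^*\|\to0,\qquad l_j=\frac{\theta_j-\theta^*}{t_j}\to l .$$

*Then $(\mathrm P,\theta_j)$ has an optimal solution for all large $j$, and*

$$\lim_{j\to\infty}\frac{\tilde f(\theta_j)-\tilde f(\theta^*)}{\|\theta_j-\theta^*\|}=\big(\nabla_\theta L(x^*,u^*;\theta^*),\,l\big). \tag{2.4}$$

A limit along a path can be tested on sequences, so this contains [13, Theorem 2.2]. The remaining hypotheses of that theorem will not be used: Property $Z(\theta^*)$, uniqueness of the perturbed multipliers, differentiability at other points, and continuity of the derivatives in $x$.

**Proof.** The left inequality in (2.3) gives $f^k(x^*,\theta^*)\le0$ for $k\in I$ and $L(x^*,u^*;\theta^*)=f^0(x^*,\theta^*)$. Thus $x^*$ is feasible by (2.1), and optimal by the right inequality. Subtracting a constant from $f^0$, we may assume that

$$\tilde f(\theta^*)=f^0(x^*,\theta^*)=L(x^*,u^*;\theta^*)=0 .$$

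Uniqueness of the saddle point now splits into two statements:

(A) $x^*$ is the only $x\in C$ with $f^i(x,\theta^*)\le0$ for all $i\in J$;

(B) $u^*$ is the only $u\ge0$ with $L(z,u;\theta^*)\ge0$ for all $z\in C$.

Indeed, any such $x$ and $u$ satisfy $L(x,v;\theta^*)\le0\le L(z,u;\theta^*)$ for all $v\ge0$ and $z\in C$, so they form a saddle point.

Put $a_i=(\nabla_\theta f^i(x^*,\theta^*),l)$. The right-hand side of (2.4) is $\gamma=a_0+\sum_{k\in I}u_k^*a_k$. Given a real number $c$, set $c_0=c$ and $c_k=0$ for $k\in I$. By (2.1), the feasible points of $(\mathrm P,\theta_j)$ with objective value at most $ct_j$ are the solutions of

$$x\in C,\qquad f^i(x,\theta_j)\le c_it_j,\quad i\in J. \tag{2.5}$$

*Part 1. If $c>\gamma$, then (2.5) is solvable for all large $j$.*

We claim that some $z\in C$ and $s>0$ satisfy

$$f^i(z,\theta^*)+s(a_i-c_i)<0,\qquad i\in J. \tag{2.6}$$

Otherwise the theorem of the alternative, on $C\times(0,\infty)$, gives $\lambda_i\ge0$, not all zero, with

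$$\sum_{i\in J}\lambda_i\big[f^i(z,\theta^*)+s(a_i-c_i)\big]\ge0\qquad\forall z\in C,\ s>0. \tag{2.7}$$

Letting $s\to0$ shows that $\sum\lambda_if^i(\cdot,\theta^*)\ge0$ on $C$. Evaluating at $\hat x$ rules out $\lambda_0=0$, so we may take $\lambda_0=1$. Then $\lambda_k=u_k^*$ for $k\in I$, by (B). With $z=x^*$ and $s=1$, (2.7) reads $\gamma-c\ge0$, a contradiction.

Take $z$ and $s$ from (2.6) and put

$$x_j=\frac{sx^*+t_jz}{s+t_j}\in C .$$

Since $f^i(x^*,\theta^*)\le0$, differentiability gives $f^i(x^*,\theta_j)\le t_ja_i+o(t_j)$. By convexity in $x$, for every $i\in J$,

$$\frac{f^i(x_j,\theta_j)}{t_j}\le\frac{sa_i+o(1)+f^i(z,\theta_j)}{s+t_j}\ \longrightarrow\ a_i+\frac{f^i(z,\theta^*)}{s}<c_i .$$

So $x_j$ solves (2.5) for large $j$.

*Part 2. If $x_j$ solves (2.5) for infinitely many $j$, then $x_j\to x^*$ along these indices, and $c\ge\gamma$.*

The points

$$y_j=x^*+\frac{x_j-x^*}{1+\|x_j-x^*\|}$$

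are bounded and lie on the segments $[x^*,x_j]\subset C$. Hence, for $i\in J$,

$$f^i(y_j,\theta_j)\le\max\{f^i(x^*,\theta_j),\,c_it_j\}\to0 .$$

By (A), every accumulation point of $(y_j)$ equals $x^*$. Thus $y_j\to x^*$, and therefore $x_j\to x^*$.

Now fix any $s>0$ and write

$$\theta^*=\frac{s\theta_j+t_j(\theta^*-sl_j)}{s+t_j}.$$

From (2.5) we have $L(x_j,u^*;\theta_j)\le ct_j$. So (B) and convexity in $\theta$ give

$$0\le(s+t_j)\,L(x_j,u^*;\theta^*)\le sct_j+t_j\,L(x_j,u^*;\theta^*-sl_j).$$

Divide by $st_j$ and let $j\to\infty$ to get

$$c\ge-\frac{L(x^*,u^*;\theta^*-sl)}{s}.$$

As $s\to0$ the right-hand side tends to $\gamma$, because $L(x^*,u^*;\theta^*)=0$. This proves Part 2.

Part 1 gives $\limsup\tilde f(\theta_j)/t_j\le\gamma$ and Part 2 gives $\liminf\tilde f(\theta_j)/t_j\ge\gamma$, which is (2.4). Finally, take $c=\gamma+1$. For large $j$ the closed set (2.5) is nonempty by Part 1. It is also bounded for large $j$, since solutions with $\|x_j\|\ge j$ for infinitely many $j$ would contradict Part 2. A minimizer of $f^0(\cdot,\theta_j)$ on this set is an optimal solution. ∎

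The following model is covered by Theorem 2.1, although it has neither a Slater point nor Property $Z(\theta^*)$.

2.2. **Example.** Take $\theta^*=0$ and

$$f^0=x_1+\tfrac23|x_1|^{3/2}+x_2,\qquad f^1=\theta-x_1,\qquad f^2=x_2^2 .$$

For every $\theta$ we have $P^=(\theta)=\{2\}$ and $F^=(\theta)=\{x:x_2=0\}$, so $Z(\theta^*)=R$. For $|\theta|<1$ the unique optimal solution is $(\theta,0)$, and the active constraint $f^1$ has the unique multiplier

$$\tilde u_1(\theta)=1+|\theta|^{1/2}\operatorname{sgn}\theta .$$

Property $Z(\theta^*)$ would require $(\tilde u_1(0)-\tilde u_1(\theta))/|\theta|$ to have a finite limit as $\theta\downarrow0$, but this quotient is unbounded. Nevertheless $\tilde f(\theta)=\theta+\frac23|\theta|^{3/2}$ and $L(x^*,u^*;\theta)=\theta$, in agreement with (2.4).

**Comment.** The region $Z(\theta^*)$ enters the proof only through (2.1). Theorem 2.1 therefore remains true when $Z(\theta^*)$ is replaced by the set of all $\theta$ that satisfy (2.1). This identity is what fails in the counterexample [13, Example 2.3]: for $\theta>0$ its left-hand side is $[0,\infty)$, while its right-hand side is $[-\theta,\infty)$.

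The individual devices in the proof are familiar. Feasibility is restored by moving along a segment, as in Robinson's error bound [8]. The backward difference quotient in Part 2 is the usual way to pass to the limit in derivatives of convex functions (cf. [9, Theorem 24.5]).
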